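# Computing Steady State Parametrizations from Reaction-to-Reaction Graphs Without Network Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnston and Burton use a reaction-to-reaction graph to build a weakly reversible, deficiency zero translation of a reaction network, and use the translation to parametrize steady states. We ask what the graph guarantees by itself. Contrary to their main theorem, it does not guarantee a translation: a Lotka–Volterra network with six reactions has a compatible graph but no weakly reversible translation of any deficiency. The graph nevertheless supports a matrix-tree theorem of its own. For all rate constants, the cone that the source monomials must lie in at steady state has one extreme ray for each minimal trap of the graph, and the coordinates of that ray are sums over trees determined by the graph. When the kinetic-order deficiency is zero, this gives a subtraction-free parametrization of the positive steady states. We also determine exactly which networks of kinetic-order deficiency zero have such a parametrization, and show that recognizing them is coNP-complete.

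## 1 Introduction

Under mass-action kinetics, a *chemical reaction network* (CRN) defines a system of polynomial differential equations whose rate constants are seldom known. It is therefore useful to have formulas for the positive steady states that hold for all rate constants. Formulas without subtraction are especially useful, since their positivity needs no case analysis.

For weakly reversible networks of deficiency zero, such formulas come from the matrix-tree theorem. *Network translation* [11] extends their reach by shifting individual reactions until the network has these two properties. If a second parameter, the *kinetic-order deficiency* [16], also vanishes, then the spanning trees of the translated network parametrize the original steady states [14].

To find translations, Johnston and Burton [13] introduced the *reaction-to-reaction graph*. Its vertices are the reactions, its minimal cycles are required to be the elementary flux modes, and reactions with a common source are required to have the same in-neighbors. Their main theorem asserts that such a graph yields a weakly reversible, deficiency zero translation whenever the modes are zero-one vectors that cover the reactions. The construction is the translation step of the recent CRITERIA package [19].

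In this paper, we study the graph as an object in its own right. We prove three things.

1. The graph need not yield a translation (Theorem 6), although it does for reversible networks with zero-one modes (Proposition 19).
2. The graph always yields tree constants, even when no translation exists and the modes are not zero-one vectors (Theorem 11). In kinetic-order deficiency zero, they parametrize the positive steady states (Corollary 12).
3. For networks of kinetic-order deficiency zero whose modes cover the reactions, a subtraction-free parametrization exists if and only if every nonempty union of modes has more source complexes than its rank (Theorem 15).

As an illustration, take a gene with two states $A$ and $B$ whose product $X$ promotes the switch from $A$ to $B$:

$$
\begin{array}{lll}
r_1: A\to B, & r_3: A\to A+X, & r_5: X\to\emptyset,\\
r_2: B\to A, & r_4: B\to B+cX,\qquad & r_6: A+X\to B+2X.
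\end{array}\tag{1}
$$

Here $c$ is a positive integer. This network has no deficiency zero translation that keeps common sources together, even if reactions may be split as in [12]. It does have a compatible reaction-to-reaction graph, and we will read its steady states from that graph.

Section 2 fixes terminology, Section 3 contains the theorems, Section 4 applies them to two gene networks, and Section 5 lists remaining questions. Reversible networks are treated in Appendix A. Our notation for a set $A$ of reactions is:

- $\operatorname{rank}(A)$ is the dimension of the span of its reaction vectors;
- $s(A)$ is the set of indices of its source complexes;
- $k^A$ is the product of its rate constants, and $\mathbf 1_A$ is its indicator vector;
- $A+r_j-r_l$ stands for $(A\cup\{r_j\})\setminus\{r_l\}$.

## 2 Background

### 2.1 Chemical Reaction Networks

A CRN has species $X_1,\dots,X_m$ and reactions $\mathcal R=\{r_1,\dots,r_n\}$. Each reaction is an ordered pair of distinct *complexes* in $\mathbb Z^m_{\ge0}$, its source and its product. Product minus source is the *reaction vector* $\Gamma_j$, and these vectors are the columns of the stoichiometric matrix $\Gamma$.

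The reactions form a directed graph on the complexes. The CRN is *weakly reversible* if every reaction lies on a directed cycle of this graph. We have $\Gamma=YI_a$, where $Y$ lists the complexes and $I_a$ is the incidence matrix. The *deficiency* is $\dim(\ker Y\cap\operatorname{im}I_a)$.

Let $y_1,\dots,y_q$ be the distinct source complexes, let $y_{s(j)}$ be the source of $r_j$, and let $f_i$ be the set of reactions with source $y_i$. For $J\subseteq\{1,\dots,q\}$, put $\mathcal R_J=\bigcup_{i\in J}f_i$. Given rate constants $k\in\mathbb R^n_{>0}$, the mass-action system is

$$
\frac{dx}{dt}=\Sigma_k\Psi(x),\qquad \Psi_i(x)=x^{y_i},\qquad (\Sigma_k)_{\cdot,i}=\sum_{r_j\in f_i}k_j\Gamma_j .
$$

Thus $x\in\mathbb R^m_{>0}$ is a steady state exactly when $\Psi(x)$ lies in the *steady state cone*

$$
P_k=\ker\Sigma_k\cap\mathbb R^q_{\ge0}.
$$

We write $\Sigma_k^J$ for the submatrix with columns indexed by $J$.

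### 2.2 Elementary Flux Modes

**Definition 1.** A *flux* is a vector in $\ker\Gamma\cap\mathbb R^n_{\ge0}$. A set of reactions is *balanced* if it is the support of a nonzero flux. An *elementary flux mode*, or simply a *mode*, is a nonzero flux of minimal support, which we identify with that support. A mode is *unitary* if it can be scaled to a zero-one vector. The CRN is *covered* if $\mathcal R$ is balanced.

A CRN that is not covered has no positive steady state.

We will use the following standard facts about a cone $\ker N\cap\mathbb R^d_{\ge0}$. Its faces correspond bijectively to the supports of its vectors. Its extreme rays are spanned by the nonzero vectors of minimal support, and they generate the cone. The columns of $N$ on a minimal support have a one-dimensional kernel. In particular, the balanced sets are the nonempty unions of modes.

### 2.3 Structural Translation and Reaction-to-Reaction Graphs

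The next two definitions are from [13]. We take EM-compatibility in both directions, as in [19].

**Definition 2.** A *structural translation* of a CRN is a CRN obtained by adding a vector $\alpha_j$ to both sides of each reaction $r_j$. It *keeps common sources together* if $\alpha_j$ depends only on $s(j)$.

**Definition 3.** A *reaction-to-reaction graph* is a directed graph $G$ with vertex set $\mathcal R$. It is:

1. *CS-compatible* if reactions with the same source have the same in-neighbors;
2. *EM-compatible* if the vertex sets of its minimal directed cycles are exactly the modes.

We call $G$ *compatible* if it has both properties.

**Remark 4.** A directed cycle is minimal if no proper subset of its vertices carries a directed cycle, or equivalently if it has no chord. The word cannot merely mean simple: the compatible graph of the zigzag model in [13] contains the simple cycle $r_1,r_3,r_4,r_2$, which is not a mode. So EM-compatibility says that every mode is the vertex set of a cycle, and every cycle contains a mode.

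A weakly reversible, deficiency zero translation that keeps common sources together gives a compatible graph. One joins $r_j$ to $r_l$ when the translated product of $r_j$ is the translated source of $r_l$.

### 2.4 Steady State Parametrizations

**Definition 5.** A function of positive variables is *subtraction-free* if it is built from the variables and positive constants by finitely many sums, products and real powers. A *subtraction-free parametrization* is a map $F:\mathbb R^n_{>0}\times\mathbb R^d_{>0}\to\mathbb R^m_{>0}$ with subtraction-free coordinates such that, for every $k$, the image of $F(k,\cdot)$ is the set of positive steady states.

Take the finest partition of $\{1,\dots,q\}$ into *classes* such that the sources of each mode lie in one class. Every flux is a sum of modes, so $P_k$ is invariant under multiplying the coordinates of one class by a positive number.

Choose a base index in each class, and let $i^*$ denote the base index of the class of $i$. Let $M$ have columns $y_i-y_{i^*}$ for $i\ne i^*$. For a positive vector $\phi$, let $b(\phi)$ have the corresponding entries $\ln(\phi_i/\phi_{i^*})$. Then $x$ is a positive steady state if and only if

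$$
M^T\ln x=b(\phi)\quad\text{for some positive }\phi\in P_k.\tag{2}
$$

We call $\tilde\delta=\dim\ker M$ the *kinetic-order deficiency* of the CRN. It vanishes, for instance, when the source complexes are affinely independent. Suppose a weakly reversible, deficiency zero translation keeps common sources together. Each of its connected components is then a union of classes, so $\tilde\delta$ is at most its kinetic-order deficiency in the sense of [14, 16].

## 3 Main Results

The parametrizations of [11, 14, 19] require a translation, and those of [12] require a split translation. Decomposition [10] translates independent subnetworks separately. Müller and Regensburger [17] and Banaji and Feliu [4] avoid translation by working on the flux cone. In general their descriptions leave nonlinear equations to be solved, and reactions with a common source are one cause of these. The results below solve the constraints arising from common sources explicitly.

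Two ideas are borrowed from elsewhere. Testing one vector from each of several cones, as in Lemma 8, is familiar from sign-central matrices and S-systems [3, 15]. The exchange of trees in Theorem 11 is modeled on a proof of the Markov chain tree theorem [2].

### 3.1 A Compatible Graph Without a Translation

**Theorem 6.** *The Lotka–Volterra competition network*

$$
a_i:\ X_i\to2X_i\quad(1\le i\le3),\qquad b_{ij}:\ X_i+X_j\to\emptyset\quad(1\le i<j\le3)
$$

*is covered, has unitary modes, and has a compatible reaction-to-reaction graph. It has no weakly reversible structural translation.*

*Proof.* In a flux, the entries at the $b_{ij}$ are arbitrary nonnegative numbers, and the entry at $a_i$ is the sum of the entries at the two reactions that consume $X_i$. The modes are therefore the three unitary modes $\{a_i,a_j,b_{ij}\}$, and they cover $\mathcal R$.

Let $G$ have the edges $a_i\to a_j\to b_{ij}\to a_i$ for $i<j$. The edges among the $a_i$ form no directed cycle, so every cycle passes through some $b_{ij}$. It then contains $a_j$ and $a_i$, the only in-neighbor and out-neighbor of $b_{ij}$. Hence $G$ is EM-compatible. It is CS-compatible because the six sources are distinct.

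In a weakly reversible translation, each $b_{ij}$ lies on a simple directed cycle, whose reactions form a zero-one flux. The only zero-one flux containing $b_{ij}$ is $\{a_i,a_j,b_{ij}\}$. So one of $a_i,a_j$ directly follows the other, and the coordinate sums of their translated sources differ by exactly one. Three numbers cannot pairwise differ by exactly one. ∎

This contradicts Theorem 12 of [13] (arXiv numbering), restated as Theorem 3 of [19]. The proof in [13] assumes that the minimal cycles span the cycle space of $G$. Here there are three minimal cycles, and the cycle space has dimension four. The algorithms of [13, 19] test their linear system for consistency before returning a translation, so the translations they return are unaffected.

### 3.2 Main Theory

We now relate the graph directly to the cone $P_k$.

**Definition 7.** Let $J\subseteq\{1,\dots,q\}$ be nonempty.

1. A *transversal* of $J$ consists of one reaction from each $f_i$, $i\in J$.
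2. $J$ is *closed* if $\mathcal R_J$ is balanced.
3. $J$ is a *trap* of $G$ if every reaction in $\mathcal R_J$ has an out-neighbor in $\mathcal R_J$.

The CRN has the *transversal property* if every transversal of every closed set contains a mode.

**Lemma 8.** *Let $J$ be nonempty.*

*(a) $J$ is closed if and only if it is the support of a vector in $P_k$ for some $k$.*

*(b) Every transversal of $J$ contains a mode if and only if, for every $k$, the cone $P_k$ has a nonzero vector with support contained in $J$.*

*(c) If $J$ is the support of a vector in $P_k$ for every $k$, then $\operatorname{rank}\Sigma_k^J=\operatorname{rank}(\mathcal R_J)$ for every $k$.*

*Proof.* (a) A nonnegative vector $\phi$ lies in $P_k$ exactly when $(k_j\phi_{s(j)})_j$ is a flux. This gives one direction. For the other, take a flux $v$ with support $\mathcal R_J$, put $k_j=v_j$ on $\mathcal R_J$, and let $\phi$ be the indicator vector of $J$.

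(b) Suppose that for some $k$ there is no such vector. By Gordan's theorem, there is a $z$ for which all entries of $z^T\Sigma_k^J$ are positive. Each $f_i$, $i\in J$, then contains a reaction with $z^T\Gamma_j>0$. A transversal made of these reactions contains no mode.

Conversely, let $U$ be a transversal and let $k\to\mathbf 1_U$. Choose unit vectors in $P_k$ supported in $J$. A limit point $\phi$ is nonnegative and nonzero, and $\sum_{r_j\in U}\phi_{s(j)}\Gamma_j=0$. So $U$ contains a mode.

(c) The columns of $\Sigma_k^J$ lie in the span of $\mathcal R_J$. If they do not span it, there is a $z$ with $z^T\Sigma_k^J=0$ and $z^T\Gamma_j\ne0$ for some $r_j\in\mathcal R_J$. Double $k_j$ to obtain $k'$. Then $z^T\Sigma_{k'}^J$ has exactly one nonzero entry, so no vector of $P_{k'}$ has support $J$. ∎

**Lemma 9.** *If a CRN has a compatible graph $G$, then it has the transversal property, and its minimal closed sets are the minimal traps of $G$.*

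*Proof.* If $J$ is closed, each reaction of $\mathcal R_J$ lies in a mode contained in $\mathcal R_J$. That mode is a cycle of $G$, so $J$ is a trap.

Now let $J$ be a trap and $U$ a transversal of it. Each $r_j\in U$ has an out-neighbor in some $f_i$ with $i\in J$. By CS-compatibility, the member of $U\cap f_i$ is also an out-neighbor of $r_j$. Thus $U$ contains a cycle, and hence a mode. This proves the transversal property.

By Lemma 8(b) and (a), it also shows that every trap contains a closed set. Since every closed set is a trap, the two families have the same minimal members. ∎

The following objects take the place of the spanning trees of a translation.

**Definition 10.** Let $J$ be a minimal closed set. A *rooted set* with root $i\in J$ is a transversal $T$ of $J\setminus\{i\}$. It is a *tree* if its reaction vectors are linearly independent. The *weight* $w(T)$ of a tree is the index of the lattice generated by its reaction vectors in the lattice generated by those of $\mathcal R_J$. The *tree constants* of $J$ are

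$$
K^J_i(k)=\sum_{T\text{ a tree with root }i}w(T)\,k^T\quad(i\in J),\qquad K_i^J(k)=0\quad(i\notin J).
$$

A family $\mathcal T$ of rooted sets is *stable* if the following holds. For every $T\in\mathcal T$ with root $i$ and every $r_j\in f_i$, there is a mode $e$ with $r_j\in e\subseteq T+r_j$ such that

$$
T+r_j-r_l\in\mathcal T\quad\text{for all }r_l\in e.\tag{3}
$$

**Theorem 11.** *Suppose that a CRN has a compatible graph $G$, or more generally has the transversal property. Let $\mathcal J$ be the family of minimal closed sets, which in the first case are the minimal traps of $G$.*

*(a) Each $J\in\mathcal J$ has $\operatorname{rank}(\mathcal R_J)=|J|-1$. For every $k$, the vector $K^J(k)$ has support $J$, and the extreme rays of $P_k$ are exactly the rays spanned by these vectors.*

*(b) The trees of $J$ form the only nonempty stable family of rooted sets of $J$.*

*(c) If the modes contained in $\mathcal R_J$ are unitary, then every tree of $J$ has weight one.*

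Stability refers only to the sets $f_i$ and to the modes, which are the minimal cycles of $G$. So $G$ and the $f_i$ determine the trees, and in the unitary case they determine the whole formula.

*Proof.* (a) Fix $k$ and $J\in\mathcal J$. By Lemma 8(b), $P_k$ has a nonzero vector supported in $J$. Its support is closed and therefore equals $J$. Every nonempty support in $P_k$ is closed, so it contains a member of $\mathcal J$. Hence $\mathcal J$ is the family of minimal supports of $P_k$ for every $k$.

In particular, $\ker\Sigma_k^J$ is a line spanned by a positive vector. Lemma 8(c) gives $\operatorname{rank}(\mathcal R_J)=|J|-1$, so the weights are finite.

Write the reaction vectors of $\mathcal R_J$ in a basis of the lattice they generate. Then $\Sigma_k^J$ becomes a $(|J|-1)\times|J|$ matrix of full rank, and its vector $\Delta(k)$ of signed maximal minors spans its kernel. The entries of $\Delta(k)$ are therefore nonzero and of one sign. That sign is constant on the connected set $\mathbb R^n_{>0}$, and we may take it to be positive. By multilinearity,

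$$
\Delta_i(k)=\sum_{T\text{ a tree with root }i}\pm\,w(T)\,k^T .
$$

As $k\to\mathbf 1_T$, every term except that of $T$ tends to zero. So each sign is positive, and $\Delta_i=K_i^J$.

(b) We first check that the trees are stable. If $T$ is a tree with root $i$ and $r_j\in f_i$, then $T+r_j$ is a transversal of $J$, so it contains a mode $e$. Since $T$ is independent, $e$ contains $r_j$ and is the only dependence in $T+r_j$ up to scaling. Thus $T+r_j-r_l$ is a tree exactly when $r_l\in e$.

Next, *every index of $J$ occurs as a root in any nonempty stable family*. Indeed, let $I$ be the set of roots that occur. The rooted set in (3) has root $s(l)$. Hence every reaction of $\mathcal R_I$ lies in a mode contained in $\mathcal R_I$. So $I$ is closed, and $I=J$ by minimality.

Let $\mathcal T$ be stable and let $T_0\in\mathcal T$. In (3), both $r_j$ and $r_l$ lie in $e$, so $T$, $T+r_j$ and $T+r_j-r_l$ have the same span. The members of $\mathcal T$ with the same span as $T_0$ therefore form a stable family. Its roots exhaust $J$, so that span contains every reaction vector of $\mathcal R_J$. Thus $T_0$ has rank $|J|-1$ and is a tree.

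It remains to show that a nonempty stable family $\mathcal T$ contains every tree. Define $\phi(k)$ by the formula for $K^J(k)$, summing only over members of $\mathcal T$. Grouping terms by transversals $U$ of $J$ gives

$$
\Sigma_k\phi(k)=\sum_U k^U\sum_{\substack{r_l\in U\\ U-r_l\in\mathcal T}}w(U-r_l)\,\Gamma_l .
$$

If an inner sum is nonempty, then $U$ contains a unique mode $e$, and by stability the sum runs over exactly the reactions of $e$. By Cramer's rule, the numbers $w(U-r_l)$ are proportional to the entries of $e$. So every inner sum vanishes, and $\phi(k)=\rho(k)K^J(k)$ for a scalar $\rho(k)$.

For each $i\in J$, the expression $\rho=\phi_i/K_i^J$ involves only rate constants from $\mathcal R_J\setminus f_i$. Hence $\rho$ depends on no rate constant. Comparing the coefficient of one member of $\mathcal T$ gives $\rho=1$, so $\mathcal T$ contains every tree.

(c) If $e$ is unitary, each of its reaction vectors is minus the sum of the others. Then $T$, $T+r_j$ and $T+r_j-r_l$ generate the same lattice. The trees generating the same lattice as a given tree $T_0$ thus form a stable family. Its roots exhaust $J$, so this lattice contains every reaction vector of $\mathcal R_J$. That is, $w(T_0)=1$. ∎

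**Corollary 12.** *Suppose that a covered CRN with $\tilde\delta=0$ has a compatible graph, or has the transversal property. Choose $H$ with $M^TH=I$. Then, for every $k$, the positive steady states are exactly the points*

$$
\ln x=H\,b\Big(\sum_{J\in\mathcal J}\lambda_JK^J(k)\Big)+(I-HM^T)\ln\tau,\qquad \lambda\in\mathbb R^{\mathcal J}_{>0},\ \tau\in\mathbb R^m_{>0}.\tag{4}
$$

*In particular, positive steady states exist for all $k$ and have a subtraction-free parametrization.*

*Proof.* The set $\{1,\dots,q\}$ is closed, so by Lemma 8(a) and Theorem 11(a) it is the union of the members of $\mathcal J$. Each sum in (4) is therefore a positive vector of $P_k$. Conversely, a positive vector of $P_k$ stays in $P_k$ after a small multiple of $\sum_JK^J(k)$ is subtracted, so it has this form.

Formula (4) is now the general solution of (2). Each coordinate of $x$ is a product of real powers of coordinates of $\tau$ and of polynomials with positive coefficients. ∎

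**Remark 13.** Theorem 11 uses only the partition of $\mathcal R$ into the sets $f_i$. We may therefore merge parts whose reactions have the same in-neighbors in $G$, and this handles some networks with $\tilde\delta>0$.

Choose one source in each merged part, and form the classes and $M$ for the merged partition. Let $u_j$ be the source of $r_j$ minus the chosen source of its part, and let $W$ be the span of the $u_j$. If the columns of $M$ are independent modulo $W$, we can choose $H$ with image in $W^\perp$. Then $x^{u_j}=\tau^{u_j}$ in (4). So (4), with each $k_j$ replaced by $k_j\tau^{u_j}$, produces steady states, and every positive steady state $x$ arises with $\tau=x$.

This applies to the MAPK model of [13], where $\tilde\delta=1$ and $W$ is spanned by the difference of the two enzymes.

### 3.3 Networks with a Subtraction-Free Parametrization

We next show that, when $\tilde\delta=0$, the transversal property is also necessary. Thus (4) applies whenever any subtraction-free parametrization exists.

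**Lemma 14.** *If $J$ is a minimal closed set with $\operatorname{rank}(\mathcal R_J)<|J|$, then $J$ is the support of a vector in $P_k$ for every $k$.*

*Proof.* Let $\Omega$ be the set of $k$ for which $P_k$ has a nonzero vector supported in $J$. It is nonempty by Lemma 8(a), and it is closed in $\mathbb R^n_{>0}$ by compactness of the unit sphere.

For $k\in\Omega$, minimality makes $J$ a minimal support of $P_k$. So $\Sigma_k^J$ has rank $|J|-1$ and a positive kernel vector. By hypothesis its rank never exceeds $|J|-1$. The rank is therefore constant near $k$, the kernel varies continuously, and it still contains a positive vector. Hence $\Omega$ is also open, and $\Omega=\mathbb R^n_{>0}$. ∎

**Theorem 15.** *For a covered CRN, the following are equivalent.*

*(i) The CRN has the transversal property.*

*(ii) The family of supports of vectors in $P_k$ does not depend on $k$.*

*(iii) Every balanced set $A$ satisfies $\operatorname{rank}(A)<|s(A)|$.*

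*If $\tilde\delta=0$, they are also equivalent to:*

*(iv) The CRN has a subtraction-free parametrization.*

*Proof.* (i) ⇒ (ii). By Theorem 11, the supports are the unions of members of $\mathcal J$.

(ii) ⇒ (iii). Suppose (iii) fails, and let $A$ be maximal among balanced sets with $\operatorname{rank}(A)\ge|s(A)|$. Put $J=s(A)$. We claim that $A=\mathcal R_J$.

Otherwise take $r_j\in\mathcal R_J\setminus A$, and consider the reaction vectors outside $A$ modulo the span of $A$. They have a strictly positive dependence, because the CRN is covered. So $r_j$ lies in the support $B$ of a support-minimal nonnegative dependence among them. Lifting this dependence and adding a large multiple of a flux with support $A$ shows that $A\cup B$ is balanced. Moreover,

$$
\operatorname{rank}(A\cup B)=\operatorname{rank}(A)+|B|-1\ \ge\ |s(A)|+|B|-1\ \ge\ |s(A\cup B)|,
$$

where the last step uses $s(j)\in s(A)$. This contradicts maximality and proves the claim.

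Thus $J$ is closed, and by (ii) it is a support for every $k$. Lemma 8(c) gives $\operatorname{rank}(A)=\operatorname{rank}\Sigma_k^J<|J|$, a contradiction.

(iii) ⇒ (i). By Lemmas 14 and 8(b), every transversal of a minimal closed set contains a mode. Every closed set contains a minimal one.

(i) ⇒ (iv) is Corollary 12.

(iv) ⇒ (ii). Let $F$ be a subtraction-free parametrization, and fix $k$ and $k'$. For any subtraction-free function $g$, the ratio $g(k',\theta)/g(k,\theta)$ is bounded above and away from zero, uniformly in $\theta$. This holds for variables and constants, and it is preserved by sums, products and powers. Choose $C$ so that the ratio lies in $[C^{-1},C]$ for each $g=\Psi_i\circ F$.

Let $\phi\in P_k$. Since positive steady states exist, $P_k$ contains a positive vector $\phi^+$. Let $\varepsilon>0$. As $M^T$ is onto, there is a positive $x$ with

$$
\Psi(x)=D(\phi+\varepsilon\phi^+),
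$$

where $D$ is a positive diagonal matrix that is constant on classes. This $x$ is a steady state, so $x=F(k,\theta)$ for some $\theta$.

The vector $D^{-1}\Psi(F(k',\theta))$ lies in $P_{k'}$, and each of its coordinates is within a factor $C$ of that of $\phi+\varepsilon\phi^+$. A limit point as $\varepsilon\to0$ is a vector of $P_{k'}$ with the same support as $\phi$. ∎

**Remark 16.** A compatible graph is sufficient for these conditions but not necessary. Take $\emptyset\to X_i+X_j$ for $1\le i<j\le3$, together with $X_i\to\emptyset$ for $1\le i\le 3$. The only closed set consists of all four sources, and each of its transversals contains a mode.

In a compatible graph, the three inflows would share one set of in-neighbors. Each mode would be a chordless triangle, so this set would contain exactly one of every two outflows. That is impossible.

### 3.4 Computing the Parametrization

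Given a compatible graph, one lists its minimal traps and applies (4). Without a graph, the following steps decide the transversal property for a covered CRN and find $\mathcal J$.

1. Find a positive flux by linear programming, and use it as a vector $k^0$ of rate constants. Then $(1,\dots,1)\in P_{k^0}$.
2. List the extreme rays of $P_{k^0}$. This is one elementary flux mode computation, applied to $\Sigma_{k^0}$.
3. Check that the support $J$ of each ray is a minimal closed set with $\operatorname{rank}(\mathcal R_J)<|J|$.

Each check in Step 3 takes polynomial time. To find the largest closed subset of a set $I$, repeatedly delete from $I$ any source that has a reaction lying in no flux supported in $\mathcal R_I$. A closed set $J$ is minimal if this process empties $J\setminus\{i\}$ for each $i\in J$.

**Proposition 17.** *The checks in Step 3 all succeed if and only if the CRN has the transversal property. In that case, the supports found in Step 2 form $\mathcal J$.*

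*Proof.* Theorem 11 gives the "if" direction and the last statement.

Suppose the checks succeed, and fix any $k$. By Lemma 14, every support $I$ in $P_{k^0}$, including the full set, is a support for all rate constants. By Lemma 8(c), the corresponding face has dimension $|I|-\operatorname{rank}(\mathcal R_I)$ in both $P_{k^0}$ and $P_k$. So the two cones have the same dimension, and the face lattice of $P_{k^0}$ embeds in that of $P_k$, preserving inclusion and dimension.

In the face lattice of a pointed polyhedral cone, each interval of length two has exactly two middle elements. The set of maximal chains in the image is therefore closed under changing one face. Any two maximal chains are connected by such changes, so the embedding is onto. This is condition (ii) of Theorem 15. ∎

Step 2 may produce exponentially many rays, and a polynomial-time test is unlikely to exist.

**Theorem 18.** *Deciding whether a covered CRN with $\tilde\delta=0$ has a subtraction-free parametrization is coNP-complete. This remains true for bimolecular networks with unitary modes.*

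*Proof.* A balanced set violating Theorem 15(iii) can be verified by linear programming, so the problem is in coNP.

Fortune, Hopcroft and Wyllie [8] proved that it is NP-complete to decide whether a digraph has two vertex-disjoint paths joining two prescribed pairs of vertices. Equivalently, it is NP-complete to decide whether a simple directed cycle contains two given disjoint arcs $a=(u_1,v_1)$ and $b=(u_2,v_2)$. We may assume that the digraph is strongly connected, by restricting to the strong component containing both arcs.

Assign to $a$ and $b$ the reactions

$$
X_{u_1}+X_{u_2}\to X_{v_1}+X_{u_2},\qquad X_{u_1}+X_{u_2}\to X_{u_1}+X_{v_2}.
$$

Assign to every other arc $h=(u,v)$ the reaction $E_h+X_u\to E_h+X_v$, with its own catalyst $E_h$. Apart from zero rows, $\Gamma$ is the incidence matrix of the digraph. So the CRN is covered, and its modes are the simple directed cycles. The distinct sources are linearly independent, so $\tilde\delta=0$.

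Only $a$ and $b$ share a source. Every balanced set $A$ therefore satisfies

$$
\operatorname{rank}(A)\le|A|-1\le|s(A)|.
$$

The first inequality is tight exactly when $A$ is a mode, and the second exactly when $a,b\in A$. Hence (iii) fails if and only if the required cycle exists. ∎

The hardness of finding a mode through two given reactions was shown earlier in [1]. Theorem 18 implies that, unless NP = coNP, no variant of translation that has polynomial size and can be verified in polynomial time certifies exactly the networks in Theorem 15(iv).

## 4 Examples

### 4.1 Example: Two-State Gene

In network (1), the sources are $y_1=A$, $y_2=B$, $y_3=X$ and $y_4=A+X$. They are affinely independent, so $\tilde\delta=0$. We have

$$
f_1=\{r_1,r_3\},\quad f_2=\{r_2,r_4\},\quad f_3=\{r_5\},\quad f_4=\{r_6\}.
$$

The flux equations are $v_2=v_1+v_6$ and $v_5=v_3+cv_4+v_6$. The modes are thus $\{r_1,r_2\}$, $\{r_3,r_5\}$, $\{r_4,r_5\}$ and $\{r_2,r_5,r_6\}$. They are all unitary exactly when $c=1$. Their overlaps connect all six reactions, so the network has no decomposition into independent subnetworks.

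There is no deficiency zero split translation. In a split translation [12], each $r_j$ has a source vertex $\beta(j)$ that depends only on $s(j)$. Also $\Gamma_j=Y'd_j$, where $d_j$ is a sum of incidence vectors of edges leaving $\beta(j)$. The only negative entry of $d_j$ is at $\beta(j)$.

In deficiency zero, $Y'$ is injective on the span of the incidence vectors. Then $\Gamma_4=c\Gamma_3$ gives $d_4=cd_3$, so $\beta(3)=\beta(4)$ and hence $\beta(1)=\beta(2)$. But $\Gamma_2=-\Gamma_1$ gives $d_2=-d_1$, so $d_1$ and $d_2$ cannot be negative at the same vertex. This also rules out ordinary deficiency zero translations that keep common sources together.

Now let $G$ have the edges

$$
r_1\to r_2,r_4;\qquad r_2\to r_1,r_3,r_6;\qquad r_3,r_4,r_6\to r_5;\qquad r_5\to r_1,r_2,r_3,r_4 .
$$

It is CS-compatible, and each mode is a cycle. A cycle through $r_3$ or $r_4$ contains $r_5$, and a cycle through $r_6$ contains $r_2$ and $r_5$. The only other cycle is $\{r_1,r_2\}$. So $G$ is compatible.

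Every trap contains the indices $2$ and $3$, and at least one of $1$ and $4$. The minimal traps are $J=\{1,2,3\}$ and $J'=\{2,3,4\}$, with tree constants

$$
K^J=(k_2k_5,\ k_1k_5,\ k_2k_3+ck_1k_4,\ 0),\qquad K^{J'}=(0,\ k_5k_6,\ k_2k_6+ck_4k_6,\ k_2k_5).
$$

Let $a,b,x$ denote the concentrations. Setting $(a,b,x,ax)$ proportional to $K^J+\theta K^{J'}$ gives all positive steady states:

$$
x=\theta,\qquad a=\frac{k_2k_5\,\theta}{Q},\qquad b=\frac{k_5(k_1+k_6\theta)\,\theta}{Q},\qquad\theta>0,
$$

where $Q=k_2k_3+ck_1k_4+(k_2+ck_4)k_6\theta$.

### 4.2 Example: Self-Regulating Gene

The genetic feedback loop of [9] is

$$
A\to A+X,\qquad B\to B+X,\qquad X\to\emptyset,\qquad B\to A,\qquad A+X\rightleftharpoons B .
$$

It is covered and has the same four sources as (1), so $\tilde\delta=0$. However, the mode

$$
\{A+X\to B,\ \ B\to B+X,\ \ B\to A\}
$$

has rank two and only two sources. By Theorem 15, this model has no subtraction-free parametrization, whatever the number of parameters. By Lemma 9, it has no compatible graph either.

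## 5 Conclusions

A compatible reaction-to-reaction graph need not produce a translation, but it does produce the tree constants for which the translation was sought. Its minimal traps index the extreme rays of the steady state cone, and its minimal cycles determine the trees. Unitarity of the modes is needed only to make the weights equal to one. In kinetic-order deficiency zero, the resulting formula extends to every network that has a subtraction-free parametrization.

Three questions remain.

1. Formula (4) can have redundant parameters. We do not know whether an injective subtraction-free parametrization exists whenever a subtraction-free one does.
2. When $\tilde\delta>0$, Theorem 11 still describes $P_k$, but (2) imposes $\tilde\delta$ further equations. Remark 13 treats only some of these cases.
3. In [13], 239 of 508 BioModels networks were set aside because their modes were not unitary or did not cover the reactions. The covered ones can be tested as in Section 3.4. We have not carried out this computation.

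## Appendix A: Reversible Networks

The network of Theorem 6 is irreversible. Here we show that for reversible networks with unitary modes, an EM-compatible graph does imply the existence of a translation. The argument adapts Crenshaw and Oxley's work on cyclic orderings of matroid circuits [6], and it uses two known results.

- If every minimal dependence among the columns of a real matrix can be scaled to have entries $0,\pm1$, then the matrix is row equivalent to a totally unimodular one, and its matroid is binary. If that matroid is graphic, then the kernel of the matrix is the kernel of the incidence matrix of a directed graph [5, 18].
- An *arc* of a circuit $C$ is a nonempty set $C\cap C'$, where $C'$ is a circuit and $C\cup C'$ has nullity two. Wagner's theorem [7] states that a binary matroid is graphic if and only if, whenever three arcs of a circuit have a common element, one is contained in the union of the other two.

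**Proposition 19.** *A reversible CRN with unitary modes and an EM-compatible graph $G$ has a weakly reversible, deficiency zero structural translation.*

*Proof.* Fix one reaction for each distinct reaction vector, and let $\Gamma_0$ have one column from each pair $\pm\gamma$ of such vectors. By reversibility, each minimal dependence among the columns of $\Gamma_0$, with either sign, defines a mode on the fixed reactions. These dependences can therefore be scaled to have entries $0,\pm1$, and the matroid of $\Gamma_0$ is binary.

Fix a circuit $C$, with signed vector $z$ and corresponding mode $e$. Let $A=C\cap C'$ be an arc. Choose the signed vector $z'$ of $C'$ to agree with $z$ at one element of $A$, and let $e'$ be its mode.

Since $C\cup C'$ has nullity two, $z-z'$ is a minimal dependence, so its nonzero entries have equal absolute value. They are $\pm1$ on $C\setminus C'$, while its entries on $A$ are $0$ or $\pm2$. Hence $z$ and $z'$ agree on $A$. We may thus identify $A$ with $e\cap e'$. The set $e\cup e'$ has nullity two, so $e$ and $e'$ are its only modes.

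Both modes are chordless cycles of $G$. So $A$ induces a disjoint union of directed paths, each a maximal run of $A$ along both cycles. Suppose there are at least two. Follow $e'$ from the end of one path $A_1$ to the start of the next path $A_2$, and then follow $e$ to the end of $A_1$. This cycle omits the vertex following $A_1$ on $e$ and the vertex following $A_2$ on $e'$. It therefore contains a third mode within $e\cup e'$, a contradiction.

Every arc of $C$ is thus a subpath of the cycle $e$. Among three subpaths through a common vertex, one reaching furthest forward and one reaching furthest backward together cover all three. By Wagner's theorem the matroid is graphic, so $\ker\Gamma_0=\ker I_a'$ for the incidence matrix $I_a'$ of some directed graph.

We can therefore label the vertices of this graph by integer vectors whose differences along the edges are the columns of $\Gamma_0$. Equality of the kernels makes the labels within each component distinct. Shift the components so that all labels are nonnegative and distinct, and place each reaction on its edge in the appropriate direction. The result is a reversible structural translation. Its deficiency is zero because $\operatorname{rank}\Gamma=\operatorname{rank}I_a'$. ∎
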